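# MORE NODES, FEWER SUBJECTS: THE MINIMAX RATE FOR WEAKLY COUPLED FUNCTIONAL DAGS WITH AN UNKNOWN SHARED BASIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Causal Partial Separability (CPS) splits a directed acyclic graph (DAG) on $p$ random functions into independent scalar models, one for each element of an unknown shared basis. Every such block can carry evidence about the graph. We determine how much of this evidence can be used. We consider bounded-degree graphs, Gaussian noise, polynomially decaying spectra, and weak nonlinear mechanisms whose strengths lie between $a$ and a small multiple of $\sqrt a$. For this class we find, up to constant factors, the smallest $a$ that permits exact recovery from $n$ fully observed subjects. If the $\ell$th relative eigengap is at least of order $\ell^{-\kappa}$, the rate improves with the number of active blocks until that number reaches $(np)^{1/(2\kappa)}$, and then stops. When $\kappa=1$ and all blocks are active, the rate is $n^{-5/8}p^{-1/8}(\log p)^{1/4}$. This is faster than the parametric rate, and it tends to zero as the graph grows. The lower bound hides infinitely many active blocks by random butterfly rotations. The matching estimator needs one eigendecomposition and no search over orderings.

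## 1 INTRODUCTION

In multivariate functional data, each subject contributes $p$ curves, and a central goal is to recover the DAG among them. Anonymous (2026) introduced CPS to make the nonlinear version of this problem tractable. The curves share an orthonormal basis, the score vectors of different basis elements are independent, and each score vector follows an additive noise model (ANM). With $L$ blocks, eigengaps at least $L^{-\eta}$ and an ordering margin $\Delta_L$, their guarantee requires

$$n\gg L^{2\eta+6}\Delta_L^{-6}\log(pL).\tag{1}$$

Condition (1) treats blocks and nodes as costs, but both are also sources of information. Each block is an independent experiment on the graph, and each node helps to estimate the basis. A subject supplies infinitely many blocks, so it is not even clear that weak edges must be hard to find. A lower bound has to explain why almost all blocks are useless to every procedure, including those that never estimate a basis.

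We settle this question for bounded-degree, weakly coupled systems with polynomial spectra (Definition 1). Our contributions are the following.

- **A lower bound.** We construct models in which an edge of strength $a\lesssim n^{-1/2}$ acts in every block, yet the complete curves carry only $O(n^2a^4(np)^{1/(2\kappa)})$ nats of information about it.
- **A matching estimator.** We obtain the minimax rate, including its logarithmic factor. For $\kappa=1$ with all blocks active, the optimal sample size is of order $1+a^{-8/5}p^{-1/5}(\log p)^{2/5}$. On the same class, the right side of (1) can be of order $p^6$ or more.
- **Basis estimation without a logarithmic loss.** We show that pooled functional principal component analysis (FPCA) approximates a constant fraction of the eigenfunctions at indices of order $(np)^{1/(2\kappa)}$.

## 2 RELATED WORK

**Functional causal discovery.** CPS combines partial separability (Zapata et al., 2022) with nonlinear ANMs (Hoyer et al., 2008; Bühlmann et al., 2014). Lee & Li (2022) and Li & Tan (2026) prove consistency for other nonlinear functional DAG models. Göbler et al. (2025) study identifiability for vector-valued nodes. For undirected functional graphs, arXiv:2612.31809 gives minimax rates for estimating interaction operators. We know of no earlier lower bound under CPS.

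**Functional dimension reduction.** Under regular polynomial decay, the optimal squared error for the $\ell$th eigenfunction is of order $\ell^2/n$. Yan & Yao (2026) review this result and extend it to discrete designs. Relative perturbation bounds (Wahl, 2019; Jirak & Wahl, 2023) apply to indices within a logarithmic factor of $\sqrt n$. We need to remove that factor, though only for a constant fraction of the indices. Gains from pooling across variables also occur in matrix-normal models (Zhou, 2014) and pooled FPCA (arXiv:2612.19308).

**Detection and moment matching.** Random-sign priors and quadratic tests, which gain a factor $\sqrt L$ from $L$ known coordinates, are classical (Baraud, 2002; Ingster & Suslina, 2003). Diakonikolas et al. (2017) hide a non-Gaussian direction by matching moments, and Damian et al. (2024) construct smooth links with related properties. Both use moment matching for computational lower bounds. We also borrow random butterfly matrices (Parker, 1995) and finite differences of log-characteristic functions (Kagan et al., 1973).

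The new feature here is that the coordinates to be pooled are unknown and infinite in number. Lower bounds for individual eigenfunctions do not settle this case, because infinitely many poorly estimated blocks might still be decisive together.

## 3 THE MINIMAX RATE UNDER CAUSAL PARTIAL SEPARABILITY

Fix $\omega>0$, $\eta\ge\omega+2$ and $K\ge K_0$, where $K_0=K_0(\omega)$ is given in Section 4.1. Put

$$\alpha=\omega+1,\qquad \kappa=\eta-\alpha\ge1 .$$

Constants $c,C$ depend only on $(\omega,\eta,K)$. So does a small constant $a_0\le1/(2K^2)$, which is fixed in Lemma 2. Throughout, $Z\sim N(0,1)$.

**Definition 1.** *For $0<a\le a_0$ and $L_0\in\{1,2,\dots,\infty\}$, the class $\mathcal M(a,L_0)$ consists of the models*

$$X_j=\mu_j+\sum_{\ell\ge1}\sqrt{\lambda_\ell}\,z_{j\ell}\phi_\ell,\qquad z_{j\ell}=\sum_{k\in\mathrm{PA}(j)}a_{jk}h_{jk\ell}(z_{k\ell})+e_{j\ell},\tag{2}$$

*where $\mu_j\in L^2[0,1]$, $\{\phi_\ell\}$ is an orthonormal basis, the $e_{j\ell}\sim N(0,\sigma_{j\ell}^2)$ are independent, and:*

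1. *(Spectrum.) $p^{-1}\sum_j\mathrm{Var}(z_{j\ell})=1$, $\ K^{-1}\le\ell^\alpha\lambda_\ell\le K$, and $\lambda_\ell-\lambda_{\ell+1}\ge\ell^{-\eta}/K$.*
2. *(Graph and noise.) The DAG $\mathcal G$ has total degree at most $K$ at each node, and $K^{-1}\le\sigma_{j\ell}\le K$.*
3. *(Mechanisms.) Each $h=h_{jk\ell}$ is $K$-Lipschitz with $|h(0)|\le K$. If $\ell\le L_0$, then $\inf_{u,v}\mathbb E(h(Z)-u-vZ)^2\ge1$.*
4. *(Weak coupling.) Every edge has $a\le a_{jk}\le\sqrt{a_0a}$.*

**Remark 1.** Equation (2) is the CPS model in standardized scores, and $(\lambda_\ell,\phi_\ell)$ are the eigenpairs of the average covariance operator. Up to constants, $\omega$ and $\eta$ are the tail and gap exponents in Assumption 1 of Anonymous (2026). Power laws $\lambda_\ell=\ell^{-\alpha}$ have $\kappa=1$. We call the first $L_0$ blocks *active*.

We observe $n$ independent copies of $(X_1,\dots,X_p)$. Define

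$$L_*=\min\{L_0,(np)^{1/(2\kappa)}\},\qquad \rho^2=\frac1n\left(\sqrt{\frac{\log p}{L_*}}+\frac{\log p}{L_*}\right).$$

**Theorem 1.** *Let $n\ge10$, $p\ge2$, $1\le L_0\le\infty$ and $0<a\le a_0$.*

*(a) If $a\le c\rho$, every estimator has $\sup_{\mathcal M(a,L_0)}\mathbb P(\hat{\mathcal G}\ne\mathcal G)\ge1/3$. This holds even if the eigenvalues are known, the mechanisms are smooth, and $\mathcal G$ has exactly one edge.*

*(b) For each $\delta\in(0,1)$ there is $C_\delta=C_\delta(\omega,\eta,K)$ such that, if $a\ge C_\delta\rho$, the estimator of Section 5 has $\sup_{\mathcal M(a,L_0)}\mathbb P(\hat{\mathcal G}\ne\mathcal G)\le\delta$. It is tuned using $(\omega,\eta,K,a,L_0,\delta)$ only.*

Since $\log p\le2\kappa(np)^{1/(2\kappa)}$, solving $a\asymp\rho$ for $n$ gives the optimal sample size.

**Corollary 1.** *The least $n\ge10$ for which the minimax error over $\mathcal M(a,L_0)$ is at most $1/4$ has order*

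$$1+\frac1{a^2}\left(\sqrt{\frac{\log p}{L_0}}+\frac{\log p}{L_0}\right)+\left(\frac{(\log p)^{2\kappa}}{a^{8\kappa}\,p}\right)^{1/(4\kappa+1)}.$$

**Remark 2.** The margin $\Delta_L$ in (1) is $1/p$ times the least excess score of an invalid ordering, where the score sums kernel dependence measures over nodes and blocks. For the single edge $1\to2$, the ordering $(2,1,3,\dots,p)$ has at most one nonzero term per block. With bounded kernels, $\Delta_L\le CL/p$, so (1) requires $n\gg L^{2\eta}p^6$. Corollary 1 shows exactly how far this can be improved on $\mathcal M(a,L_0)$. Its last term shows that the eigengap exponent cannot be eliminated.

## 4 HIDING INFINITELY MANY ACTIVE BLOCKS

### 4.1 A MECHANISM THAT IMITATES NOISE

**Lemma 1.** *For every $r$ there is $h\in C_c^\infty(\mathbb R)$ with $\mathbb E[Z^ih(Z)^j]=\mathbb EZ^i\,\mathbb EZ^j$ for $0\le i,j\le r$.*

Let $\vartheta$ be uniform on $[0,2\pi]$. Fix $r\ge2$ with $\mathbb E|\cos\vartheta|^r\le40^{-2}$, take $h$ from Lemma 1, and set $K_0=\max\{4,2^\alpha,|h(0)|,\mathrm{Lip}(h)\}$. For the graph with the single edge $k\to j$, let

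$$z_{j\ell}=\pm a\,h(z_{k\ell})+e_{j\ell},\qquad \sigma_{j\ell}^2=1-a^2,\tag{3}$$

with an independent fair sign for each block, shared by all subjects. All other nodes have standard normal scores. For either sign, the moments of $(z_{k\ell},z_{j\ell})$ up to degree $r$ equal those of $N(0,I_2)$.

### 4.2 A RANDOM SHARED BASIS

For $2^t\le\ell<2^{t+1}$, set

$$\lambda_\ell=2^{-\alpha t}\big(1-(\ell-2^t)2^{-\kappa t-2}\big).$$

The bracket lies in $(3/4,1]$, so $\ell^\alpha\lambda_\ell\in[3/4,2^\alpha]$ and $\lambda_\ell-\lambda_{\ell+1}\ge\ell^{-\eta}/4$. Thus (3) belongs to $\mathcal M(a,\infty)$ for every basis and all signs.

Let $t_0$ be the least integer with $2^{\kappa t_0}\ge100\sqrt{np}$. Indices below $2^{t_0}$ form singleton clusters. For $t=t_0+u$ with $u\ge0$, divide $[2^t,2^{t+1})$ into consecutive clusters of size $d=2^{\lfloor u/2\rfloor}$. Within each cluster, rotate a fixed orthonormal basis by an independent copy of $U_d$, where $U_1=1$ and

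$$U_{2d}=\begin{pmatrix}\cos\vartheta\, I&\sin\vartheta\, I\\-\sin\vartheta\, I&\cos\vartheta\, I\end{pmatrix}\begin{pmatrix}U_d&0\\0&U_d'\end{pmatrix}.\tag{4}$$

Here $\vartheta$, $U_d$ and its copy $U_d'$ are independent.

Let $\mathbf P_{k\to j}$ be the law of the whole sample, averaged over signs and basis. Let $\mathbf Q$ be the corresponding law when all scores are independent standard normals.

**Theorem 2.** *If $na^2\le c$, then $\mathrm{KL}(\mathbf P_{k\to j}\|\mathbf Q)\le Cn^2a^4(np)^{1/(2\kappa)}$.*

The proof shows that each doubling in (4) contracts the signal, although it doubles the number of active blocks. Appendices A.1–A.3 prove Lemma 1, Theorem 2 and Theorem 1(a).

## 5 A MATCHING ESTIMATOR

Split the subjects into ten groups of size $n'=\lfloor n/10\rfloor$. Put $N=n'p$ and, for a small constant $\epsilon$,

$$L=\min\{\lceil L_0/2\rceil,\lfloor(\epsilon\sqrt N)^{1/\kappa}\rfloor\}.$$

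Assume $L\ge1$; Appendix A.6 handles the other case. Multiply all curves by $L^{\alpha/2}$. In this section and its proofs, $\lambda_m\asymp(L/m)^\alpha$ denotes the rescaled eigenvalue.

### 5.1 SHARED SPECTRAL BASIS

From the first two groups, compute

$$\hat{\mathcal H}=\frac1{2N}\sum_{i\le n'}\sum_{j\le p}(X_{ij}-X_{i+n',j})^{\otimes2}.$$

Let $\{\hat\phi_i\}_{i\in\mathcal I}$ be its orthonormal eigenfunctions with eigenvalues in $[2^{-\alpha-1}/K,\,2K]$. The estimated scores mix the true ones through the matrix $W_{im}=\sqrt{\lambda_m}\langle\hat\phi_i,\phi_m\rangle$.

**Theorem 3.** *Suppose the model lies in $\mathcal M(a,L_0)$, $\epsilon\le c$ and $1\le L^\kappa\le\epsilon\sqrt N$. With probability at least $1-C\epsilon$:*

*(i) $|\mathcal I|\le CL$ and $\|W\|_{\rm op}\le C$;*

*(ii) at least $L/4$ rows $w$ of $W$ are localized, meaning that $w_\ell^2\ge c$ and $\sum_{m\ne\ell}w_m^2\le C\epsilon^{3/4}$ for some $\ell\in[L,2L)$.*

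### 5.2 A DIRECTED CONTRAST

Fix a candidate edge $k\to j$ and condition on the first two groups. Let $\varphi_i(s,t)$ be the characteristic function of $(\langle X_k,\hat\phi_i\rangle,\langle X_j,\hat\phi_i\rangle)$ for a new subject. Define

$$\Psi_i(s)=\varphi_i(2s,1)\varphi_i(0,1)\varphi_i(s,0)^2-\varphi_i(s,1)^2\varphi_i(2s,0),\tag{5}$$

and regard $\Psi=(\Psi_i)$ as an element of $L^2([0,1];\mathbb C)^{\mathcal I}$. To first order, (5) responds to an edge $k\to j$ and cancels an edge $j\to k$.

**Lemma 2.** *There is $c_1>0$ such that the following holds on the event of Theorem 3, once $\epsilon$ and $a_0$ are below constants depending only on $(\omega,\eta,K)$. If $k\to j$ is an edge, then $\|\Psi\|^2\ge c_1a^2L$. Otherwise $\|\Psi\|^2\le c_1a^2L/12$.*

### 5.3 EDGE SELECTION

Each product in (5) has at most four factors. Replacing them by empirical characteristic functions from distinct groups gives an unbiased estimator. The eight remaining groups therefore provide two independent unbiased estimators $\hat\Psi$ and $\hat\Psi'$. We include $k\to j$ in $\hat{\mathcal G}$ when

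$$T_{k\to j}:=\mathrm{Re}\langle\hat\Psi,\hat\Psi'\rangle\ge c_1a^2L/4 .$$

Appendices A.4–A.6 prove Theorem 3, Lemma 2 and Theorem 1(b).

## 6 CONCLUSION

For bounded-degree, weakly coupled CPS models with polynomial spectra, the number of useful blocks is of order $\min\{L_0,(np)^{1/(2\kappa)}\}$. This determines the sample complexity up to constants. When all blocks are active, larger graphs need fewer subjects. The lower bound extends to every class containing ours. We do not know whether the upper bound survives when strong and weak edges coexist, when degrees are unbounded, or when the curves are measured with error.

## A PROOFS

### A.1 PROOF OF LEMMA 1

Let $H_i$ be the Hermite polynomials and put

$$\Phi(h)=\big(\mathbb E[H_i(Z)H_j(h(Z))]\big)_{0\le i\le r,\,1\le j\le r}.$$

It suffices to find $h\in C_c^\infty$ with $\Phi(h)=0$.

We first show that $0$ is interior to the convex hull of $\Phi(C_c^\infty)$. Otherwise, separation gives a nonzero polynomial $S(x,y)=\sum_{i\ge0,j\ge1}c_{ij}H_i(x)H_j(y)$ with $\mathbb ES(Z,h(Z))\ge0$ for all $h\in C_c^\infty$. Dominated convergence extends this to bounded measurable $h$. Take $h(x)$ to be the least minimizer of $S(x,\cdot)$ on $[-R,R]$ and let $R\to\infty$. Monotone convergence gives $\mathbb E\inf_yS(Z,y)\ge0$. But for all except finitely many $x$, the polynomial $S(x,\cdot)$ is nonzero and has Gaussian mean zero, so its infimum is negative. This is a contradiction.

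Using barycentric coordinates in a small simplex around $0$, we obtain $h_1,\dots,h_J\in C_c^\infty$, a closed ball $B$ centered at $0$, and continuous convex weights with $\sum_it_i(u)\Phi(h_i)=u$ for $u\in B$.

Divide each interval $[m\zeta,(m+1)\zeta)$, $m\in\mathbb Z$, into pieces of lengths $t_i(u)\zeta$, and use $h_i$ on the $i$th piece. Mollify at scale $\zeta^2$ to get $h_{u,\zeta}\in C_c^\infty$. These functions are uniformly bounded and supported in a common compact set. Mollification changes them by $O(\zeta^2)$ outside a set of measure $O(\zeta)$. By Riemann sums, the continuous maps $u\mapsto\Phi(h_{u,\zeta})$ converge uniformly on $B$ to the identity as $\zeta\to0$.

For small $\zeta$, the map $u\mapsto u-\Phi(h_{u,\zeta})$ therefore sends $B$ into itself. At a Brouwer fixed point, $\Phi(h_{u,\zeta})=0$. ∎

### A.2 PROOF OF THEOREM 2

In this proof, a law is identified with its density relative to the standard Gaussian measure $\gamma$, and $\|\cdot\|$ is the norm of $L^2(\gamma)$.

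**Step 1: one block.** For $\tau\in[1/2,3/2]$, let $P_\tau$ and $Q_\tau$ be the laws of $\sqrt\tau$ times the $np$ standardized scores of one block, under (3) and under the null. We claim that, for $na^2\le1$,

$$\|Q_\tau\|^2=\big(1-(1-\tau)^2\big)^{-np/2},\qquad\|P_\tau-Q_\tau\|\le Cna^2\|Q_\tau\|.\tag{6}$$

The equality is a Gaussian integral. For the inequality, the likelihood ratio of one standardized pair with coefficient $b\in[-1/2,1/2]$ is

$$R_b(x,y)=(1-b^2)^{-1/2}\exp\left(\frac{y^2}2-\frac{(y-bh(x))^2}{2(1-b^2)}\right).$$

Since $h$ is bounded, $R_b$ and its first two $b$-derivatives are bounded by $C(1+y^4)\exp(C|y|)$. Under the probability measure proportional to $Q_\tau^2\,d\gamma$, the standardized pairs are independent with law $N(0,(2-\tau)^{-1}I_2)$. Expectations in the rest of this step refer to that law.

Put $\psi_\pm=R_{\pm a}-1$ and $\bar\psi=(\psi_++\psi_-)/2$. Taylor's theorem gives $\mathbb E\psi_\pm^2\le Ca^2$ and $\mathbb E\bar\psi^2\le Ca^4$. The symmetry $y\mapsto-y$ gives $m:=\mathbb E\psi_\pm=\mathbb E\bar\psi=O(a^2)$. Using $(1+x)^n=1+nx+O(n^2x^2)$ for $n|x|\le C$,

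$$\frac{\|P_\tau-Q_\tau\|^2}{\|Q_\tau\|^2}=\frac14\sum_{s,s'=\pm}(1+2m+\mathbb E\psi_s\psi_{s'})^n-2(1+m)^n+1=n\mathbb E\bar\psi^2+O(n^2a^4).$$

This proves (6).

**Step 2: doubling.** Fix a cluster of size $d=2^\nu$ in $[2^t,2^{t+1})$, where $t=t_0+u$ and $\nu=\lfloor u/2\rfloor$. Rescale it so that its eigenvalues $\tau_\ell$ have harmonic mean one. Then $|\tau_\ell-1|\le d2^{-\kappa t}$, and

$$np\sum_\ell(\tau_\ell-1)^2\le np\,d^34^{-\kappa t}\le10^{-4}.\tag{7}$$

The recursion (4) organizes the cluster as a binary tree. Attach to each vertex the laws $P,Q$ of its rotated score matrix, and put $f=P-Q$. Let $\Pi$ denote averaging over the rotation by $\vartheta$ in (4). This is an orthogonal projection in $L^2(\gamma)$. If two children have laws $P,Q$ and $P',Q'$, their parent has laws $\Pi(P\otimes P')$ and $\Pi(Q\otimes Q')$. By (6) and (7), every vertex has $\|Q\|^2\le\exp(10^{-4})$, and hence $\|Q-1\|\le1/40$.

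Moment matching is preserved by independent products, linear maps and mixtures. Therefore $f=\sum_{i>r}f_i$, where $f_i$ is the Hermite component of degree $i$. By Mehler's formula, for independent standard Gaussian matrices $V,V'$,

$$\|\Pi(f\otimes1)\|^2=\mathbb E\big[f(V)f(V\cos\vartheta+V'\sin\vartheta)\big]=\sum_{i>r}\mathbb E[\cos^i\vartheta]\,\|f_i\|^2\le\frac{\|f\|^2}{40^2}.$$

The same bound holds for $1\otimes f'$. Since $P\otimes P'-Q\otimes Q'=f\otimes Q'+Q\otimes f'+f\otimes f'$,

$$\|f_{\rm parent}\|\le\frac{\|f\|+\|f'\|}{20}+\|f\|\|f'\|.$$

If $\max(\|f\|,\|f'\|)\le1/40$, the right side is at most one eighth of this maximum. By (6), the leaves satisfy this condition when $na^2\le c$. Thus $\|f_{\rm root}\|\le C8^{-\nu}na^2$.

**Step 3: from $L^2$ to divergence.** Given $U=U_d$, the null density at $V\in\mathbb R^{d\times np}$ is

$$\prod_\ell\tau_\ell^{-np/2}\cdot\exp\Big(-\tfrac12\mathrm{tr}\,V^\top\big(U\,\mathrm{diag}(\tau)^{-1}U^\top-I\big)V\Big).$$

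Induction on (4) gives $\mathbb E[U\mathrm{diag}(\tau)^{-1}U^\top]=(d^{-1}\sum_\ell\tau_\ell^{-1})I=I$. Apply Jensen's inequality, then $\log y\ge(y-1)-(y-1)^2$ for $y\ge1/2$, then (7). This yields the pointwise bound

$$Q_{\rm root}\ge\prod_\ell\tau_\ell^{-np/2}\ge\exp\Big(-\frac{np}2\sum_\ell(\tau_\ell^{-1}-1)^2\Big)\ge\frac12 .$$

The cluster therefore has $\mathrm{KL}\le\chi^2\le2\|f_{\rm root}\|^2\le C8^{-u}n^2a^4$.

**Step 4: summation.** By (6) with $\tau=1$, each index below $2^{t_0}$ contributes at most $Cn^2a^4$. Clusters are independent under both laws, so

$$\mathrm{KL}(\mathbf P_{k\to j}\|\mathbf Q)\le Cn^2a^4\Big(2^{t_0}+\sum_{u\ge0}2^{t_0+u}8^{-u}\Big)\le Cn^2a^4(np)^{1/(2\kappa)}.\qquad∎$$

### A.3 PROOF OF THEOREM 1(a)

Put $x=na^2$ and $y=(\log p)/L_*$. If $a\le c\rho$ with $c$ small, then $x\le2c^2\max(\sqrt y,y)$, and so $\min(x,x^2)\le2c^2y$.

If $L_*=(np)^{1/(2\kappa)}$, then $y\le2\kappa$. Thus $x$ is small, and Theorem 2 gives $\mathrm{KL}\le CL_*\min(x,x^2)$.

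Otherwise $L_*=L_0$. In this case fix the basis, use (3) in the first $L_0$ blocks, and use independent standard normals in the rest. By convexity, each active block contributes at most $-\frac n2\log(1-a^2)\le x$. When $x\le1$, it contributes at most $Cx^2$ by (6). Again $\mathrm{KL}\le CL_*\min(x,x^2)$.

In both cases, for small $c$, all $p(p-1)$ single-edge mixtures lie within divergence $(\log p)/20$ of one common law. For $p\ge3$, Fano's inequality bounds the worst-case error below by $1-1/20-\log2/\log6>1/3$. For $p=2$, Pinsker's inequality puts the two mixtures within total variation $2\sqrt{(\log2)/40}<1/3$, so the error exceeds $1/3$. ∎

### A.4 PROOF OF THEOREM 3

Write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_1$ for the trace norm, and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. We use three standard inequalities, with $q\ge2$.

- **(G)** A locally Lipschitz function $F$ of a standard Gaussian vector satisfies $\|F-\mathbb EF\|_q\le C_q\|\nabla F\|_q$ (Pisier, 1986).
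- **(S)** Independent centered vectors in a Hilbert space satisfy $\|\sum Y_i\|_q\le C_q(\sum\|Y_i\|_q^2)^{1/2}$. This follows from symmetrization and the Kahane–Khintchine inequality.
- **(H)** If real numbers $x_m$ are $g$-separated, the matrix with zero diagonal and off-diagonal entries $(x_\ell-x_m)^{-1}$ has operator norm at most $\pi/g$ (Montgomery & Vaughan, 1974).

The adjacency matrix has norm at most $K$, and each mechanism in (2) is $Ka_0$-Lipschitz. As $K^2a_0\le1/2$, each block of scores is a $2K$-Lipschitz function of its standardized noises.

Let $v_m\in\mathbb R^N$ have entries $(z_{ijm}-z_{i+n',jm})/\sqrt{2N}$, where $i\le n'$ indexes subjects. These vectors are independent and centered, and

$$\langle\phi_\ell,\hat{\mathcal H}\phi_m\rangle=\sqrt{\lambda_\ell\lambda_m}\,v_\ell^\top v_m.$$

The matrix $\Sigma_m=\mathbb Ev_mv_m^\top$ has trace one. By (G), for deterministic $A$,

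$$\|\Sigma_m\|_{\rm op}\le\frac CN,\qquad\|Av_m\|_q\le\frac{C_q|A|}{\sqrt N},\qquad\|v_m^\top Av_m-\mathrm{tr}\,\Sigma_mA\|_q\le\frac{C_q|A|}N.\tag{8}$$

In particular $|\Sigma_m|\le CN^{-1/2}$. Note also that $N^{-1/2}\le L/\sqrt N\le\epsilon$.

**Step 1: cancellation for half of the indices.** For $\ell\in[L,2L)$ and $m\ne\ell$, put

$$\beta_{\ell m}=\frac{\lambda_m}{\lambda_\ell-\lambda_m}=-1+\frac{\lambda_\ell}{\lambda_\ell-\lambda_m}.$$

Choose a constant $B\ge2$ such that $\lambda_m\le\lambda_\ell/2$ for all $m>BL$. The eigenvalues with indices at most $BL$ are $cL^{-\kappa}$-separated. Hence

$$|\beta_{\ell m}|\le CL^\kappa/|m-\ell|\quad(m\le BL),\qquad|\beta_{\ell m}|\le C(L/m)^\alpha\quad(m>BL).\tag{9}$$

The terms with $m>BL$ and the constants $-1$ for $m\le BL$ contribute at most $CL/\sqrt N\le C\epsilon$ to $|\sum_{m\ne\ell}\beta_{\ell m}\Sigma_m|$. Applying (H) entrywise to the remaining part gives

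$$\sum_{L\le\ell<2L}\Big|\sum_{m\ne\ell}\beta_{\ell m}\Sigma_m\Big|^2\le C\epsilon^2L+CL^{2\kappa}\frac LN\le C\epsilon^2L.$$

Thus at least $L/2$ indices $\ell$ satisfy $|\sum_{m\ne\ell}\beta_{\ell m}\Sigma_m|\le C\epsilon$.

Fix such an $\ell$. Until the end of Step 3, relabel it $0$, and relabel the other blocks $1,2,\dots$ in order of nondecreasing $|m-\ell|$. The block with new label $k$ has $k/2\le|m-\ell|\le k$. Put

$$\tau_k=\lambda_k/\lambda_0,\qquad\beta_k=\tau_k/(1-\tau_k),\qquad\xi=\min(\omega,1/2).$$

By (9), $|\beta_k|\le CL^\kappa k^{-1}\min\{1,(L/k)^\xi\}$. Consequently,

$$|\beta_k|\le\frac{C\epsilon\sqrt N}k,\qquad\Big|\sum_{i\ge k}\beta_i\Sigma_i\Big|\le C\epsilon\min\{\log(2k),\sqrt Nk^{-\xi}\}.\tag{10}$$

The logarithmic bound comes from subtracting the first $k-1$ terms from the full sum. The other comes from summing absolute values.

**Step 2: the resolvent.** Let $G=\sum_{k\ge1}\tau_kv_kv_k^\top$ and $g=\epsilon^{-1/4}N^{-1/2}$. We claim that, with probability at least $1-C\epsilon$, the matrix $D=(I-G)^{-1}-I$ exists and

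$$|D|\le\epsilon^{3/4}\sqrt N,\qquad|Dv_0|\le\epsilon^{3/4},\qquad|v_0^\top Dv_0|+\big||v_0|^2-1\big|\le g.\tag{11}$$

This describes a closed set of pairs $(G,v_0)$, and the series for $G$ converges almost surely. It is therefore enough to prove the claim for the series truncated at $J$, uniformly over $J^\xi\ge\sqrt N$. For such $J$, (10) also holds for the truncated sums.

We insert the blocks from far to near. Set $D_{J+1}=0$. For $k=J,\dots,1$, define

$$y_k=(I+D_{k+1})v_k,\qquad s_k=v_k^\top y_k-1,\qquad A_k=\{|\beta_ks_k|\le\tfrac12,\ |D_{k+1}v_k|\le1\},$$

$$D_k=D_{k+1}+\begin{cases}\beta_k(1-\beta_ks_k)^{-1}y_ky_k^\top&\text{on }A_k,\\ \beta_kv_kv_k^\top&\text{otherwise.}\end{cases}$$

On $\bigcap_kA_k$, the Sherman–Morrison formula shows that $D$ exists and equals $D_1$. In all cases $D_k=\sum_{i=k}^J(\beta_iv_iv_i^\top+R_i)$, with

$$|R_i|_1\le2\beta_i^2|s_i||v_i|^2+2|\beta_i|(2|v_i|+1)|D_{i+1}v_i|.\tag{12}$$

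Take $q=2/\xi\ge4$, and put

$$d_k=N^{-1/2}\|D_k\|_q,\qquad t_k=\sqrt N\sup_{m\ge0}\|\mathrm{tr}\,\Sigma_mD_k\|_q.$$

The vector $v_i$ is independent of $D_{i+1}$. Conditioning on $D_{i+1}$, (8) and Cauchy–Schwarz give

$$\|(1+|v_i|^2)D_{i+1}v_i\|_q\le Cd_{i+1},\qquad\|(1+|v_i|^2)s_i\|_q\le\frac{C(1+d_{i+1}+t_{i+1})}{\sqrt N}.\tag{13}$$

Suppose inductively that $d_i\le i^{-\xi}$ and $t_i\le\log(2i)$ for all $i>k$. We bound three parts of $D_k$.

- By (10), (12) and (13), $\|\,|R_i|_1\|_q\le C\epsilon\sqrt Ni^{-1-\xi}$ for $i\ge k$. The remainders therefore contribute at most $C\epsilon k^{-\xi}$ to each of $d_k$ and $t_k$.
- By (S) and (8), the sum $\sum_i\beta_i(v_iv_i^\top-\Sigma_i)$ contributes at most $CN^{-1/2}(\sum_{i\ge k}\beta_i^2)^{1/2}\le C\epsilon k^{-1/2}$ to each.
- By (10), the mean $\sum_i\beta_i\Sigma_i$ contributes at most $C\epsilon k^{-\xi}$ to $d_k$ and at most $C\epsilon\log(2k)$ to $t_k$.

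Hence $d_k\le C\epsilon k^{-\xi}$ and $t_k\le C\epsilon\log(2k)$. For small $\epsilon$, this closes the induction.

By (13) and Markov's inequality, $\mathbb P(A_k^c)\le(C\epsilon)^qk^{-2}$, and these probabilities sum to at most $C\epsilon$. Since $v_0$ is independent of $D_1$, we also have

$$\|D_1\|_q\le C\epsilon\sqrt N,\qquad\|D_1v_0\|_q\le C\epsilon,\qquad\|v_0^\top D_1v_0\|_q+\big\||v_0|^2-1\big\|_q\le CN^{-1/2}.$$

Markov's inequality with $q\ge4$ now proves the claim.

**Step 3: an eigenvector.** Assume (11). Every eigenvalue of $G$ is at distance at least $(1+|D|)^{-1}\ge2g$ from $1$, and $g\le\epsilon^{3/4}\le1/2$. On $[1-g,1+g]$, consider

$$F(x)=x-|v_0|^2-v_0^\top G(x-G)^{-1}v_0=x\big(1-v_0^\top(x-G)^{-1}v_0\big).$$

Since $F'\ge1$ and $|F(1)|\le g$, there is a zero $x$ in this interval. The vector $\psi=(x-G)^{-1}v_0$ satisfies $v_0^\top\psi=1$ and $(G+v_0v_0^\top)\psi=x\psi$.

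It follows that $(\sqrt{\tau_k}\,v_k^\top\psi)_{k\ge0}$ is an eigenvector of $\hat{\mathcal H}$ with eigenvalue $x\lambda_0$. This eigenvalue is simple, because $x$ is not an eigenvalue of $G$, and it lies in the selection window. Coordinate $0$ equals one. The other coordinates have total squared size

$$v_0^\top G(x-G)^{-2}v_0\le4v_0^\top G(I-G)^{-2}v_0=4v_0^\top(D+D^2)v_0\le C\epsilon^{3/4}.$$

Return to the original labels, and apply Markov's inequality to the number of indices from Step 1 for which (11) fails. With probability at least $1-C\epsilon$, at least $L/4$ selected unit eigenvectors $u$ satisfy $\sum_{m\ne\ell}u_m^2\le C\epsilon^{3/4}$, each for a different $\ell\in[L,2L)$.

**Step 4: the weights.** Let $S=\mathrm{diag}(\max(\lambda_m,1)^{1/2})$ and $\Lambda=\mathrm{diag}(\lambda_m)$. Write $\hat{\mathcal H}=\Lambda+S\Theta S$. By (8),

$$\mathbb E|\Theta|^2\le\frac CN\Big(\sum_m\min(\lambda_m,1)\Big)^2\le C\epsilon^2.$$

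Thus $|\Theta|\le\sqrt\epsilon$ with probability at least $1-C\epsilon$. Assume this.

For $u$ in the span of the selected eigenvectors,

$$|Su|^2\le|u|^2+u^\top\Lambda u\le(1+2K)|u|^2+\sqrt\epsilon\,|Su|^2.$$

So $|Su|\le C|u|$, which gives $\|W\|_{\rm op}\le C$. The compression of $\hat{\mathcal H}$ to the indices $m>L$ has squared Frobenius norm at most $CL$. The min–max principle then gives $|\mathcal I|\le L+CL$, proving (i).

Finally, take $u$ from Step 3, with eigenvalue $\hat\lambda\le2K$. If $\lambda_m\ge4K$, the equation $(\hat\lambda-\lambda_m)u_m=\sqrt{\lambda_m}(\Theta Su)_m$ gives $\lambda_mu_m^2\le4(\Theta Su)_m^2$. These indices contribute at most $C\epsilon$ to $\sum_{m\ne\ell}\lambda_mu_m^2$. The others contribute at most $4K\cdot C\epsilon^{3/4}$. Since $\lambda_\ell u_\ell^2\ge c$, (ii) follows. ∎

### A.5 PROOF OF LEMMA 2

Put $\bar a=\sqrt{a_0a}\le a_0$, and set $a_{jk}=0$ for non-edges. Covariances below are bilinear. By Theorem 3(i), all arguments $s,t$ stay in a fixed bounded interval.

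**One block.** Omit the block index, and let $g_j=\sum_{k'\in\mathrm{PA}(j)}a_{jk'}h_{jk'}(e_{k'})$. Equation (2) gives $\max_j\|z_j\|_4\le C$, then $\|z_j-e_j\|_4\le C\bar a$, and then $\|z_j-e_j-g_j\|_4\le C\bar a^2$. Therefore

$$\exp(\mathrm itz_j)=\exp(\mathrm ite_j)+\mathrm itg_j\exp(\mathrm ite_j)+\text{remainder},$$

where the three terms have standard deviations $O(|t|)$, $O(|t|\bar a)$ and $O(|t|\bar a^2)$. Define

$$F_{jk}(s)=\frac{\mathrm{Cov}\big(h_{jk}(e_k),\exp(\mathrm ise_k)\big)}{\mathbb E\exp(\mathrm ise_k)}=O(|s|).$$

Let $\varphi$ be the characteristic function of $(z_k,z_j)$. Expanding $\mathrm{Cov}(\exp(\mathrm isz_k),\exp(\mathrm itz_j))$ and using independence of the noises gives

$$\varphi(s,t)-\varphi(s,0)\varphi(0,t)=\mathrm i\,\mathbb E\exp(\mathrm ise_k+\mathrm ite_j)\big[a_{jk}tF_{jk}(s)+a_{kj}sF_{kj}(t)\big]+O(\bar a^2|st|).$$

The marginal characteristic functions are within $O(\bar a)$ of the Gaussian ones. For small $a_0$ they are bounded away from zero. Together with the bounded variances, this gives $|\varphi(s,0)|,|\varphi(0,s)|\ge\exp(-Cs^2)$. We may therefore divide and take the principal logarithm:

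$$\Gamma(s,t):=\log\frac{\varphi(s,t)}{\varphi(s,0)\varphi(0,t)}=\mathrm ia_{jk}tF_{jk}(s)+\mathrm ia_{kj}sF_{kj}(t)+O(\bar a^2|st|).\tag{14}$$

**One estimated score.** Restore the block index $m$, and let $w$ be row $i$ of $W$. By independence of the blocks, the corresponding logarithm for $\varphi_i$ is $\Gamma^w(s,t)=\sum_m\Gamma_m(w_ms,w_mt)=O(\bar a)$. Moreover,

$$\Psi_i(s)=\varphi_i(2s,0)\varphi_i(s,0)^2\varphi_i(0,1)^2\big[\exp\Gamma^w(2s,1)-\exp(2\Gamma^w(s,1))\big].$$

The prefactor has modulus between $\exp(-C|w|^2)$ and $1$. Hence $|\Psi_i(s)|\asymp|\Gamma^w(2s,1)-2\Gamma^w(s,1)|$.

The reverse-edge term in (14) is linear in $s$, so it cancels in this difference. With $\Xi_m(s)=F_{jkm}(2s)-2F_{jkm}(s)$,

$$\Gamma^w(2s,1)-2\Gamma^w(s,1)=\mathrm ia_{jk}\sum_mw_m\Xi_m(w_ms)+O(a_0a),\qquad|w_m\Xi_m(w_ms)|\le Cw_m^2.\tag{15}$$

**Size of the signal.** We claim that $\|w_\ell\Xi_\ell(w_\ell\,\cdot)\|_{L^2[0,1]}\ge c$ whenever $\ell\le L_0$ and $c\le|w_\ell|\le C$. By Arzelà–Ascoli, the admissible triples $(h,\sigma,w_\ell)$ form a compact set under locally uniform convergence of $h$. The norm is continuous on this set by dominated convergence, so it suffices to show that it never vanishes.

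If it vanished, the entire function $F_{jk\ell}$ would satisfy $F(2s)=2F(s)$, and so would be linear. Then $h-\mathbb Eh(e_k)$ would have the same Gaussian-weighted Fourier transform as a multiple of the identity function. Thus $h$ would be affine, contrary to Definition 1.

For an edge and a localized row, (15) now gives

$$\|\Psi_i\|\ge c\,a_{jk}(c-C\epsilon^{3/4})-Ca_0a\ge c'a,$$

where $c'$ does not decrease when $\epsilon$ and $a_0$ are reduced. Summing over the localized rows gives the first claim, with $c_1=c'^2/4$. For a non-edge, (15) and $|\mathcal I|\le CL$ give $\|\Psi\|^2\le Ca_0^2a^2L$. Choose $a_0$ so that this is at most $c_1a^2L/12$. ∎

### A.6 PROOF OF THEOREM 1(b)

Choose $\epsilon$ so that Lemma 2 applies and the event of Theorem 3 has probability at least $1-\delta/2$. If $\epsilon\sqrt N<1$, then $np$ is bounded and $\rho\ge c_\delta$. The statement is then vacuous once $C_\delta c_\delta>a_0$. Otherwise $L\ge\max(1,c_\delta L_*)$ and $2L-1\le L_0$. Condition on the first two groups, on the event of Theorem 3.

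Empirical characteristic functions at bounded arguments have modulus at most one and are $Cn^{-1/2}$-Lipschitz in the scores. Hence $\hat\Psi$ is $Cn^{-1/2}$-Lipschitz in the array of estimated scores. Since $\|W\|_{\rm op}\le C$, it is also $Cn^{-1/2}$-Lipschitz in the standardized Gaussian noises. In addition, $\mathbb E\|\hat\Psi-\Psi\|^2\le CL/n$.

Write

$$T_{k\to j}-\|\Psi\|^2=\mathrm{Re}\langle\hat\Psi-\Psi,\Psi\rangle+\mathrm{Re}\langle\hat\Psi,\hat\Psi'-\Psi\rangle.$$

Gaussian concentration is dimension-free, so it applies here after truncating the blocks and passing to the limit. Apply it to the first term, to $\|\hat\Psi-\Psi\|$, and to the second term conditionally on $\hat\Psi$. With probability at least $1-6\exp(-u)$,

$$\big|T_{k\to j}-\|\Psi\|^2\big|\le C\sqrt{\frac un}\left(\|\Psi\|+\sqrt{\frac{L+u}n}\right)\le\frac{\|\Psi\|^2}2+\frac{C(\sqrt{uL}+u)}n.$$

Take $u=\log(12p^2/\delta)$. With probability at least $1-\delta/2$, this holds for all ordered pairs. If $a\ge C_\delta\rho$ with $C_\delta$ large enough, the last term is less than $c_1a^2L/8$.

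By Lemma 2, every edge then has $T_{k\to j}>3c_1a^2L/8$, and every non-edge has $T_{k\to j}<c_1a^2L/4$. Thus $\hat{\mathcal G}=\mathcal G$ with probability at least $1-\delta$. ∎
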